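# Sublinear-Time Evaluation and Lazy Training of Dense Neural Networks with Concentrated Weights or Polynomial Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast training algorithms for multi-layer networks of width $m$ bring the cost of an iteration below $m^2$, but they need sparse activations or one initial pass over all the weights. We show that, for dense networks of constant depth and bounded spectral norms, this pass can be skipped.

Suppose the weights come from an unknown distribution that is symmetric in the neurons and satisfies a Poincaré inequality. Examples are Gaussian initialization and the result of clipped SGD with bounded total learning rate on a smooth network. Then for every Lipschitz activation, including ReLU, the normalized output can be computed to any constant error in total time $O(m^{2-\delta})$, for a small constant $\delta>0$. For smooth activations, the same time per example, plus the cost of forming and solving a small Gram system, suffices to fine-tune all weight matrices in the lazy regime, with constant damping and constant error.

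For worst-case weights with polylogarithmic pre-activations, and with linear layers allowed, we prove a dichotomy. At depth $L\ge2$, a polynomial activation of degree $D\geq 2$ can be evaluated in time $m^{2-\Theta(D^{1-L})}$, and no faster. Every non-polynomial continuous activation of polynomial growth requires reading $m^2/\mathrm{polylog}(m)$ weights.

## 1 Introduction

Convergence proofs for deep networks require a large width $m$, and a hidden layer of that width has $m^2$ weights. For one hidden layer, sketching and search data structures make training much cheaper (Brand et al., 2021; Song et al., 2021; Alman et al., 2022). For several hidden layers, Brand et al. observed that a forward pass already multiplies by a dense $m\times m$ matrix, and they concluded that sublinear-time techniques appear futile.

Song, Zhang and Zhang (2024) nevertheless obtained a cost of $m^{2-\Omega(1)}$ per iteration. They use random weights, a shifted ReLU that keeps most neurons silent, and an initialization phase of quadratic cost. The current version of their paper analyzes the training of the last weight matrix. They ask what is possible for other activations, and they name the fine-tuning of pre-trained models as the intended application.

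A pre-trained model has weights that are handed to us and activations that may be dense. This suggests a more basic question:

*Can a given dense network be evaluated, or even trained, in less time than it takes to read it?*

Direct sampling fails. If we estimate a pre-activation from $k\ll m$ of its $m$ terms, the noise is $\sqrt{m/k}$ times larger than the signal, and the next nonlinearity turns this noise into bias. We show that the output can still be recovered, although the hidden vectors are never known to any useful accuracy.

**Our Contributions.** All results are for constant depth and bounded spectral norms.

- For symmetric, concentrated weights, we evaluate networks with any Lipschitz activation in truly subquadratic *total* time. We lazily train smooth ones in the same time per example.
- Our main tool shows that such networks can be approximated by polynomial networks whose degree does not depend on the width. The weights need not be independent, Gaussian or rotation invariant.
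- For worst-case weights with bounded pre-activations, we show that polynomials are exactly the activations that allow truly subquadratic evaluation. The lower bounds are unconditional and hold against adaptive algorithms.

### 1.1 Our Result

We use the scaling in which weight matrices have spectral norm $O(1)$, neurons have size $O(1)$ on average, and the output is $f=\frac1m a^\top h^L$. In this scaling, feature learning produces outputs of order one (Yang & Hu, 2021).

We call random weights *regular* if they have bounded norms, are symmetric in the neurons of each layer, and satisfy a Poincaré inequality (Definition 2.2). The algorithm sees one draw and does not know the distribution. In particular, it does not know the pre-training data.

**Theorem 1.1** (Evaluation, informal version of Theorem C.7). *Fix a depth, Lipschitz activations, a regularity constant and $\epsilon>0$. There is a $\delta>0$ such that, for regular weights and any fixed bounded input $x$, we can compute $f(x)$ to error $\epsilon$, with probability $1-\epsilon$, in time $O(m^{2-\delta})$.*

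The second theorem concerns lazy training (Chizat et al., 2019), where the change of the output is magnified by $m^\kappa$. The neural tangent kernel scaling is $\kappa=1/2$.

**Theorem 1.2** (Training, informal version of Theorem D.2). *Fix a depth and $\kappa\in(0,1/2]$. Given $n\le m$ examples, in time $O(nm^{2-\delta}+n^2m+n^3)$ we can compute a rank-$n$ update of every weight matrix. On any fixed admissible input, with probability $0.99$, the updated network matches an exact Gram-Gauss-Newton step up to*

- *any constant error, for regular weights, smooth activations and constant damping;*
- *error $m^{-\Omega(1)}$, for arbitrary weights and polynomial activations continued linearly outside their operating range, if the norms, the forward and backward entries, and the inverse of the normalized Gram matrix are bounded by $m^{o(1)}$.*

*For regular weights and merely Lipschitz activations, the first guarantee holds for training the output layer.*

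The total time is truly subquadratic in the over-parametrized regime $n\le m^{\delta/2}$. The third theorem shows that the two settings cannot be merged.

**Theorem 1.3** (Worst-case weights, informal version of Theorems B.4 and E.2). *Consider networks of constant depth $L\ge2$ whose layers use $\phi$ or the identity, with polylogarithmic spectral norms and pre-activations. The task is to evaluate $f$ to a small constant error.*

- *If $\phi$ is a polynomial of degree $D\ge2$, then time $\widetilde O(m^{2-1/e_L})$ suffices, where $e_L=D^{L-1}+D^{L-3}+\cdots\le\frac43D^{L-1}$. Moreover, $\widetilde\Omega(m^{2-1/D^{L-1}})$ reads are necessary. The bounds match for $L=2$.*
- *If $\phi$ is continuous, of polynomial growth and not a polynomial, then $\widetilde\Omega(m^2)$ reads are necessary, already for $L=2$.*

We also show that $\delta$ in Theorem 1.1 must, in general, tend to zero with $\epsilon$.

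### 1.2 Related Work

**Fast training.** Our update approximates the Gram-Gauss-Newton step of Cai et al. (2019). Like Song, Zhang and Zhang, we keep each per-example gradient as an outer product. If an algorithm may draw Gaussian weights itself, it can generate them on demand (Lu, 2021). That method does not apply to given weights. Czumaj and Sohler (2025) also query few weights of a network, but they test closeness in edit distance to a network with a given property.

**Unbiased estimators.** Our sampler combines two known ideas. Daniely and Granot (2019) developed estimators whose variance is bounded in every direction, and passed them through polynomials by multiplying independent copies. They keep the variance constant, which gives descriptions of quadratic size when only spectral norms are bounded. Bravyi et al. (2021), in their algorithm for the Forrelation problem of Aaronson and Ambainis (2015), let the variance grow polynomially along a product of matrices and recover the loss in a final inner product. Their method already handles linear networks.

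**Polynomial approximation.** Replacing nonlinearities by polynomials is standard in universality proofs for message passing (Bayati et al., 2015). There, a known limit law controls the error. We have no limit law, and instead iterate the Poincaré inequality in the spirit of Adamczak and Wolff (2015).

**Lower bounds.** We use moment-matching priors, as in Cai and Low (2011). We hide them behind a flat rotation, as in the Forrelation lower bounds of Raz and Tal (2019) and Bansal and Sinha (2021).

**Roadmap.** Section 2 defines the model, Section 3 explains the ideas, and Section 4 lists limitations and open problems. The appendices contain all proofs.

## 2 Preliminaries

### 2.1 Notations

For $u,v\in\mathbb R^m$, let $\langle u,v\rangle=u^\top v/m$ and $|v|=\|v\|_2/\sqrt m$. Let $u\circ v$ be the coordinatewise product. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle_F$ is the unnormalized Frobenius inner product. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$.

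Hidden constants may depend on the depth, the activations, the constant $K$ below and the program under discussion (Definition B.1). They never depend on $m$, $n$ or $B$, and we always take $B\ge2$. Reading one weight, drawing one random index and performing one arithmetic operation each take unit time. There is no preprocessing.

### 2.2 Problem Setup

**Architecture.** The parameters are $\theta=(W_1,\dots,W_L,b_1,\dots,b_L,a)$, with $W_\ell\in\mathbb R^{m\times m}$ and $b_\ell,a\in\mathbb R^m$. On input $h^0=x\in\mathbb R^m$,
$$z^\ell=W_\ell h^{\ell-1}+b_\ell,\qquad h^\ell=\phi_\ell(z^\ell),\qquad f(W,x)=\langle a,h^L\rangle .$$

**Gradient.** Put $g^L=a$, $u^\ell=\phi_\ell'(z^\ell)\circ g^\ell$ and $g^{\ell-1}=W_\ell^\top u^\ell$. The gradient with respect to the weight matrices is
$$\nabla f(x)=\big(u^\ell(h^{\ell-1})^\top/m\big)_{\ell\in[L]}.$$

**Weights.** We consider two kinds.

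**Definition 2.1** (Bounded). $\theta$ is *$B$-bounded at $x$* if $|x|$, $\|a\|_\infty$, and all $\|W_\ell\|$, $\|b_\ell\|_\infty$, $\|z^\ell(x)\|_\infty$ are at most $B$.

**Definition 2.2** (Regular). A random $\theta$ is *$K$-regular* if:

- **(R1)** almost surely, $\|W_\ell\|,|b_\ell|,|a|\le K$;
- **(R2)** its law is unchanged when the neurons of any one hidden layer are relabeled by an even permutation;
- **(R3)** the vector $\Theta=(\sqrt m\,W_1,\dots,\sqrt m\,W_L,b_1,\dots,b_L,a)$ satisfies $\mathrm{Var}\,F(\Theta)\le K\,\mathbb E\|\nabla F(\Theta)\|_2^2$ for all $C^1$ functions $F$.

**Training.** We are given inputs $x_1,\dots,x_n$, targets $r\in[-1,1]^n$ and a damping parameter $\lambda_0\ge0$. An update $\Delta=(\Delta_1,\dots,\Delta_L)$ defines the fine-tuned model
$$F_\Delta(x)=m^\kappa\big(f(W+\Delta,x)-f(W,x)\big).$$
Let $G_{ij}=\langle\nabla f(x_i),\nabla f(x_j)\rangle_F$ and $\alpha=(G+n\lambda_0I)^{-1}r$. The exact Gram-Gauss-Newton step is $m^{-\kappa}\sum_j\alpha_j\nabla f(x_j)$. Its prediction, up to the second-order term bounded in Lemma D.1, is
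$$F_*(x)=\sum_j\alpha_j\langle\nabla f(x),\nabla f(x_j)\rangle_F .$$
If $\lambda_0=0$, then $F_*(x_i)=r_i$. We write $\lambda\in(0,1]$ for a lower bound on $\lambda_{\min}(G/n+\lambda_0I)$.

## 3 Technique Overview

### 3.1 Subquadratic Total Time

---

**Algorithm 1** Training without an initialization phase.

1. Fix polynomial versions of the forward and backward passes (Appendices B and C). Set $k=\lceil m^{1-\delta}\rceil$.
2. For each $i$, draw independent estimators $\hat u^\ell,\hat h^\ell$ of their vectors on input $x_i$ (Lemma B.3), with $\hat h^0=x_i$. Store $J_i=(\hat u^\ell(\hat h^{\ell-1})^\top/m)_{\ell}$ in factored form.
3. Draw an independent copy $J_i'$ of each $J_i$. Set $\hat G_{ij}=\langle J_i',J_j\rangle_F$.
4. Solve $(\hat G+n\lambda_0I)\hat\alpha=r$. Return $\Delta=m^{-\kappa}\sum_j\hat\alpha_jJ_j$ in factored form.

---

**Step 1: Allow large noise but no bias.** We represent each vector by an unbiased estimator with covariance at most $sI$. Computing only $k$ rows of a matrix-vector product multiplies $s$ by about $m/k$. A polynomial of degree $D$ raises $s$ to the power $D$. So $s$ ends as a small power of $m$.

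**Step 2: Remove the noise by averaging.** An inner product $\langle a,\hat h\rangle$ has variance $O(s/m)$. Predictions and Gram entries are built from such inner products, so they are accurate.

**Step 3: Train with the noisy gradients.** The update $\Delta$ is far from the exact step. However, its noise is nearly orthogonal to the gradient at any fixed input, and laziness makes its second-order effect negligible.

### 3.2 General Activations

**Step 1: The obstacle.** Replacing ReLU by a polynomial creates an error that is small on average. The next matrix can concentrate this error on a few neurons, where the next polynomial explodes. Concentration of measure does not directly rule this out, because polynomials are not Lipschitz.

**Step 2: A norm that controls products.** We measure each neuron by the $L^2$ norm of all its derivatives. The Poincaré inequality makes this norm submultiplicative on polynomials of bounded degree. It is a Hilbert norm, so the weight matrices also act boundedly on it. This bounds the moments of every neuron independently of $m$.

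**Step 3: Replace from the top down.** When we replace one activation, everything below it is still Lipschitz and everything above it is a fixed polynomial. We can therefore choose its accuracy after the constants are known.

## 4 Discussion and Future Directions

A dense network need not be read in order to be evaluated or lazily trained, provided that its weights are regular or its activations are polynomial and bounded in size. The results are asymptotic. The exponent $\delta$ in Theorem 1.1 is very small, and we do not determine its dependence on $\epsilon$.

Several questions remain. We prove regularity for clipped SGD with bounded total learning rate, but not for longer or unclipped pre-training. Our fine-tuning is lazy, and we do not know whether an explicit feature-learning update can be found in subquadratic time. Our lower bounds concern evaluation without preprocessing. Finally, the two exponents in Theorem 1.3 differ slightly for $L\ge3$.

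---

**Roadmap.** Appendix A collects standard tools. Appendix B gives the sampler, and Appendix C treats regular weights. Appendix D analyzes training, and Appendix E proves the lower bounds.

## A Preliminaries and Probability Tools

**Fact A.1** (Bakry et al., 2014; Meckes, 2019). *The following laws satisfy a Poincaré inequality with an absolute constant:*

- *a standard Gaussian conditioned on a convex set;*
- *$\sqrt m\,U$, for $U$ uniform on $SO(m)$;*
- *a law on $[-1,1]^2$ whose density is between $\frac12$ and $\frac32$ times the uniform density;*
- *any product of such laws.*

**Fact A.2** (Bernstein's approximation problem; see Lubinsky, 2007). *For every bounded continuous $\varphi:\mathbb R\to\mathbb R$ and all $c,\eta>0$, there is a polynomial $\psi$ with $|\psi(t)-\varphi(t)|\le\eta e^{c|t|}$ on $\mathbb R$.*

**Fact A.3** (Rio, 2009). *Martingale differences $d_t$ satisfy $\|\sum_td_t\|_{L^p}^2\le(p-1)\sum_t\|d_t\|_{L^p}^2$ for $p\ge2$.*

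**Fact A.4** (Hermite expansion and hypercontractivity). *We have $e^{c\xi-c^2/2}=\sum_{i\ge0}c^i\mathrm{He}_i(\xi)/i!$. For standard Gaussian $\xi$ and $p\ge2$, $\|\mathrm{He}_i(\xi)\|_{L^p}\le p^{i/2}\sqrt{i!}$.*

**Lemma A.5.** *Under (R1) and (R3), every $C^1$ function $F$ and every $p\ge2$ satisfy*
$$\|F\|_{L^p}\le2\|F\|_{L^2}+p\sqrt K\,\big\|\|\nabla F\|_2\big\|_{L^p}.$$

*Proof.* A median of $F$ is at most $2\|F\|_{L^2}$ in absolute value. Subtract it. Then $H=\mathrm{sign}(F)|F|^{p/2}$ has median zero, so
$$\mathbb E|F|^p=\mathbb EH^2\le2\,\mathrm{Var}\,H\le\tfrac12Kp^2\,\mathbb E\big[|F|^{p-2}\|\nabla F\|_2^2\big].$$
Now apply Hölder's inequality. ∎

## B The Sampler and Its Runtime Analysis

**Definition B.1** (Program). A *program* is a list of vectors $v_1,\dots,v_N$, of length independent of $m$. Each vector belongs to a hidden layer and is created by one of four instructions.

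- **Load** $b_\ell$, $a$ or $W_1x$. All loads come first.
- **Multiply** an earlier vector of the appropriate layer by $W_\ell$ or $W_\ell^\top$, where $\ell\ge2$.
- **Combine** two earlier vectors of the same layer linearly, with fixed coefficients.
- **Map** an earlier vector coordinatewise by a fixed function $\mathbb R\to\mathbb R$.

A program is *Lipschitz* or *polynomial* if all its maps are.

In a polynomial program we assign each vector a *degree*. The load $W_1x$ has degree $1$, and the other loads have degree $0$. Multiplying adds $1$, combining takes the maximum, and a map of degree $D$ multiplies the degree by $D$.

Coordinatewise products are available through
$$4\,u\circ v=(u+v)^2-(u-v)^2.\tag{1}$$

In this appendix $\theta$ is fixed. For $s\ge1$, call a random vector $\hat v$ an *$s$-estimator* of $v$ if $\mathbb E\hat v=v$, $\mathrm{Cov}(\hat v)\preceq sI$ and $\|v\|_\infty^2\le s$.

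Fix $k\in[m]$ and let $\rho=m/k$. A *sampling matrix* is $S=\rho\sum_{t=1}^ke_{j_t}e_{j_t}^\top$, with fresh independent uniform indices $j_t$. Parts (a)–(c) of the next lemma are essentially due to Daniely and Granot.

**Lemma B.2.** *Let $\hat v$ be an $s$-estimator of $v$.*

*(a) If $\|W\|\le B$ and $\|Wv+b\|_\infty\le B$, then $W\hat v+b$ is a $B^2s$-estimator of $Wv+b$.*

*(b) A fixed linear combination of $s$-estimators is an $O(s)$-estimator.*

*(c) For a fixed polynomial $\psi(t)=\sum_{i\le D}c_it^i$ and independent copies $\hat v^{(1)},\dots,\hat v^{(D)}$, the vector $\sum_ic_i\,\hat v^{(1)}\circ\cdots\circ\hat v^{(i)}$ is an $O(s^D)$-estimator of $\psi(v)$.*

*(d) $S\hat v$ is a $3\rho s$-estimator of $v$.*

*Proof.* Parts (a) and (b) are immediate.

For (c), take independent $s$- and $s'$-estimators with means $v,v'$ and covariances $C,C'$. Their coordinatewise product has mean $v\circ v'$ and covariance
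$$C\circ C'+\mathrm{diag}(v)\,C'\,\mathrm{diag}(v)+\mathrm{diag}(v')\,C\,\mathrm{diag}(v').$$
The entrywise product $C\circ C'$ is a principal submatrix of $C\otimes C'$. Hence each term is at most $ss'I$, and the product is a $3ss'$-estimator. Iterate this and apply (b).

For (d), condition on $\hat v$. Then $S\hat v$ has mean $\hat v$ and covariance at most $\rho\,\mathrm{diag}(\hat v\circ\hat v)$. Since $\mathbb E\hat v_j^2\le2s$, the total covariance is at most $(1+2\rho)sI$. ∎

**Lemma B.3** (Sampler). *Fix a polynomial program. Suppose all $\|W_\ell\|$ and all $\|v_i\|_\infty$ are at most $B$. For a vector of degree $e$, a $B^{O(1)}\rho^e$-estimator can be drawn in time $O(km)$.*

*Proof.* Recurse on the instructions, with fresh randomness in every call. Return $b_\ell$ and $a$ exactly. Return $SW_1x$ for the remaining load, and $SW\hat v$ for a multiplication by $W$. Each of these products needs only $k$ rows of the matrix. Use Lemma B.2(b) and (c) for the other instructions. There are $O(1)$ calls, and Lemma B.2 gives the bound by induction. ∎

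**Theorem B.4** (Upper bound in Theorem 1.3). *Let $\phi_1,\dots,\phi_L$ be fixed polynomials of degree at most $D$, and let $e_L=\sum_{\ell\le L,\ \ell\text{ odd}}D^{L-\ell}$. If $\theta$ is $B$-bounded at $x$ and $\epsilon\in(0,1)$, then $f(W,x)$ can be computed to error $\epsilon$, with probability $0.99$, in time*
$$B^{O(1)}\epsilon^{-2/e_L}m^{2-1/e_L}.$$

*Proof.* We sample only at odd layers. To draw $\hat h^\ell$, draw $D$ independent copies of $\hat h^{\ell-1}$ and apply Lemma B.2(a) and (c). For $\ell=1$, use $x$ itself, so that $z^1$ is exact. If $\ell$ is odd, multiply the result by a sampling matrix.

At an odd layer only $k$ rows of $W_\ell$ are needed. At an even layer each input has at most $k$ nonzero entries, so only $k$ columns are needed for it. The time is therefore $O(km)$.

By induction, $\hat h^\ell$ is a $B^{O(1)}\rho^{e_\ell}$-estimator, where $e_0=0$ and $e_\ell=De_{\ell-1}+\mathbf 1[\ell\text{ odd}]$. Hence $\langle a,\hat h^L\rangle$ is unbiased and has variance at most $B^C\rho^{e_L}/m$ for a constant $C$. Take
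$$k=\big\lceil m\,(100B^C/(\epsilon^2m))^{1/e_L}\big\rceil$$
and apply Chebyshev's inequality. If this $k$ exceeds $m$, evaluate the network exactly. ∎

## C Polynomial Approximation for Regular Weights

Throughout this appendix, $m\ge3$ and $x$ is a fixed input with $|x|\le K$.

Relabeling a layer permutes the program vectors of that layer and leaves the others unchanged. By (R2), the coordinates of any program vector $v$ are therefore identically distributed. In particular,
$$\mathbb Ev_j^2=\mathbb E|v|^2\quad\text{for every }j.\tag{2}$$

### C.1 Lipschitz Programs and Examples

**Lemma C.1.** *Suppose every map of a program is $\Lambda$-Lipschitz and has absolute value at most $\Lambda$ at $0$, where $\Lambda\ge2$. There is a $\Sigma=\Lambda^{O(1)}$, with exponent depending only on $K$, the length and the coefficients, such that every vector $v$ satisfies the following.*

*(a) Under (R1), $|v|\le\Sigma$. Wherever the maps are differentiable, the Jacobian of $\Theta\mapsto v$ has spectral norm at most $\Sigma$.*

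*(b) For $K$-regular $\theta$, $\mathbb E\exp(|v_j|/\Sigma)\le2$ for every coordinate $j$.*

*Proof.* Part (a) follows by induction from
$$\|d(Wv)\|_2\le K\|dv\|_2+\|d(\sqrt m\,W)\|_F\,|v|.$$
For $C^1$ maps, (2) and Lemma A.5 give $\|v_j\|_{L^p}\le p\Lambda^{O(1)}$ for all $p\ge2$, which implies (b). General Lipschitz maps are uniform limits of their mollifications, which have the same Lipschitz constants. ∎

**Proposition C.2** (Examples).

*(a) Let $\Theta$ be standard Gaussian, conditioned on $\|W_\ell\|,|b_\ell|,|a|\le3$. This event has probability $1-e^{-\Omega(m)}$. Then $\theta$ is $O(1)$-regular.*

*(b) Let the activations and the losses $\mathcal L_t$ have uniformly bounded and uniformly Lipschitz derivatives. Starting from (a), run any number of steps*
$$W_\ell\leftarrow W_\ell-\eta_tc_t\,u^\ell(h^{\ell-1})^\top/m,\qquad b_\ell\leftarrow b_\ell-\eta_tc_t\,u^\ell,\qquad a\leftarrow a-\eta_tc_t\,h^L$$
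*on fixed inputs with $|x_t|=O(1)$, where $c_t=\mathcal L_t'(f(W,x_t))$. During backpropagation, clip each entry of $g^\ell$ at a constant level. If $\eta_t\geq0$ and $\sum_t\eta_t=O(1)$, the resulting weights are $O(1)$-regular.*

*Proof.* Part (a) follows from Fact A.1.

For (b), each step commutes with relabeling, which gives (R2). Clipping gives $|u^\ell|=O(1)$. Hence $W_1$ and $b_1$ move by $O(1)$ in total, so $|h^1|=O(1)$ at all times. Continuing layer by layer gives (R1).

On the convex set defined by these norm bounds, the induction in Lemma C.1(a) shows that $h^\ell$ and $u^\ell$ are $O(1)$-Lipschitz functions of $\Theta$. Therefore $c_t$ is $O(m^{-1/2})$-Lipschitz. The increments of $\Theta$ are $-\eta_tc_t$ times $u^\ell(h^{\ell-1})^\top/\sqrt m$, $u^\ell$ or $h^L$. Each of these three is $O(1)$-Lipschitz and has Euclidean norm $O(\sqrt m)$.

So a step is $(1+O(\eta_t))$-Lipschitz, and the whole run is $O(1)$-Lipschitz. Such a map changes the Poincaré constant by a factor $O(1)$. ∎

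### C.2 Moments of Polynomial Programs

**Definition C.3.** A finite family $\zeta=(\zeta_i)$ of bounded random variables is *$(A,p_0)$-tame* if, for every polynomial $F$ and every $p\in[2,p_0]$,
$$\|F(\zeta)\|_{L^p}^2\le A\Big(\|F(\zeta)\|_{L^2}^2+\sum_i\|\partial_iF(\zeta)\|_{L^{2p}}^2\Big).$$

Derivatives here are formal, so the $\zeta_i$ may be functions of each other. Define a Hilbert seminorm $\mathcal N$ on polynomials by $\mathcal N(0)=0$ and
$$\mathcal N(F)^2=\mathbb EF(\zeta)^2+\sum_i\mathcal N(\partial_iF)^2.\tag{3}$$
For a vector $w$ of polynomials, put $\mathcal N(w)^2=\sum_j\mathcal N(w_j)^2$.

**Lemma C.4.** *Let $p\ge4$, let $\zeta$ be $(A,2^dp)$-tame, and let $F$, $H$ and the entries of $w$ have degree at most $d$. Then, with $C=C(A,d,K)$:*

*(a) $\|F(\zeta)\|_{L^p}\le C\mathcal N(F)$.*

*(b) $\mathcal N(FH)\le C\mathcal N(F)\mathcal N(H)$.*

*(c) If $\zeta$ includes the entries of $\sqrt m\,W$ and $\|W\|\le K$ almost surely, then $\mathcal N(Ww)$ and $\mathcal N(W^\top w)$ are at most $C\mathcal N(w)$.*

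*Proof.* (a) Induct on the degree. Apply the hypothesis to each $\partial_iF$, with exponent $2p$. Tameness and (3) then give the claim.

(b) Induct on $\deg F+\deg H$. By (3),
$$\mathcal N(FH)^2\le\|F\|_{L^4}^2\|H\|_{L^4}^2+2\sum_i\mathcal N(H\,\partial_iF)^2+2\sum_i\mathcal N(F\,\partial_iH)^2.$$
Bound the first term by (a). For the sums, use the induction hypothesis and $\sum_i\mathcal N(\partial_iF)^2\le\mathcal N(F)^2$, and likewise for $H$.

(c) Induct on the degree of $w$. By (3),
$$\mathcal N(Ww)^2\le K^2\,\mathbb E\|w\|_2^2+2\sum_i\mathcal N(W\partial_iw)^2+2\sum_i\mathcal N((\partial_iW)w)^2.$$
The induction hypothesis bounds the middle sum. The derivative of $W$ with respect to $\sqrt m\,W_{jj'}$ is $e_je_{j'}^\top/\sqrt m$. So the last sum equals $\sum_{j,j'}\mathcal N(w_{j'})^2/m=\mathcal N(w)^2$. The transpose is handled in the same way. ∎

**Lemma C.5** (Moments). *Let $\theta$ be $K$-regular. Consider a program with continuous maps in which all loads occur at positions at most $t$, and all maps after position $t$ are polynomials. Let $\zeta$ consist of the entries of all $\sqrt m\,W_\ell$ and of $v_1,\dots,v_t$.*

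*For every $p\ge4$ there is a $p_0\geq p$, depending only on $p$ and the instructions after $t$, with the following property. If $\zeta$ is $(A,p_0)$-tame and $\mathbb E|v_i|^2\le A$ for $i\le t$, then every coordinate of every vector has $L^p$ norm at most $C$. Here $C$ depends only on $p$, $A$, $K$ and the instructions after $t$.*

*Proof.* Every coordinate is a polynomial in $\zeta$. All polynomials below have degree at most some $d$ determined by the instructions after $t$. Put $p_0=2^dp$. By Lemma C.4(a), it suffices to bound $\mathcal N$ of each coordinate. We induct on the position.

For positions up to $t$, a coordinate is a variable, so $\mathcal N^2\le A+1$ by (2). Combinations are handled by the triangle inequality, and polynomial maps by Lemma C.4(b).

It remains to treat $v=Wv'$, where $W$ is some $W_\ell$ or its transpose. Fix a coordinate $F$ of $v$, say the $j$-th. By (2) and the induction hypothesis,
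$$\mathbb EF^2=\mathbb E|v|^2\le K^2\,\mathbb E|v'|^2\le C.$$

Compute the derivatives of $F$ by backpropagation through the instructions after $t$. This assigns an adjoint vector $w_i$ to each $v_i$. The adjoint of $v$ is $e_j$, and $\mathcal N(e_j)=1$. Every other adjoint arises from $e_j$ by boundedly many operations of three kinds:

- a linear combination;
- multiplication by some $W_\ell$ or $W_\ell^\top$;
- coordinatewise multiplication by $\psi'(v_i)$, for a polynomial map $\psi$ and a vector $v_i$ that precedes $v$.

Each operation increases $\mathcal N$ by at most a constant factor. For the second kind this is Lemma C.4(c). For the third, it follows from Lemma C.4(b) and the induction hypothesis, applied in each coordinate. Hence $\mathcal N(w_i)\le C$ for all $i$.

For $i\le t$, the gradient of $F$ with respect to $v_i$ is $w_i$. The gradient with respect to $\sqrt m\,W_\ell$ is a sum of boundedly many matrices $w_iv_{i'}^\top/\sqrt m$ or their transposes, where $v_{i'}$ precedes $v$. By Lemma C.4(b), each such matrix contributes at most
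$$\frac Cm\,\mathcal N(w_i)^2\,\mathcal N(v_{i'})^2\le C'$$
to the sum in (3), because $\mathcal N(v_{i'})^2\le Cm$. Thus $\mathcal N(F)$ is bounded. ∎

### C.3 Replacing the Activations

**Theorem C.6** (Polynomial surrogate). *Fix a Lipschitz program, $K$ and $\beta>0$. Its maps can be replaced by polynomials, chosen from these data alone, so that the following holds. For every $m\ge3$, every $K$-regular $\theta$ and every $|x|\le K$, each vector $v$ and its counterpart $\tilde v$ satisfy*
$$\big\|\,|v-\tilde v|\,\big\|_{L^4}\le\beta,\qquad\max_j\|\tilde v_j\|_{L^p}\le C_p\quad\text{for all }p<\infty,$$
*where $C_p$ does not depend on $m$, $x$ or the law of $\theta$.*

*Proof.* First mollify the maps. By (R1), a sufficiently fine mollification changes each vector by at most $\beta/2$ in the norm $|\cdot|$. So assume that the maps are $C^1$.

We now replace the maps one at a time, from last to first. It suffices to show that each replacement can be made to change every vector by at most $\beta/(2N)$ in the norm $\|\,|\cdot|\,\|_{L^4}$.

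**Choosing the polynomial.** Suppose all maps after position $t$ have been replaced, and $v_t=\varphi(z)$ for an earlier vector $z$. Let $p_0$ be given by Lemma C.5 for $p=4$ and the instructions after $t$, which are now fixed.

The vectors before position $t$ form a Lipschitz program. By Lemma C.1(b), $\mathbb Ee^{|z_j|/\Sigma}\le2$ for a constant $\Sigma$. Set $\omega(y)=e^{|y|/(2p_0\Sigma)}$, so that
$$\|\omega(z_j)\|_{L^{2p_0}}\le2.$$

Let $\eta\in(0,1)$. Apply Fact A.2 to $\varphi'$ with a small enough error, and integrate from $0$. This gives a polynomial $\psi$ with
$$|\psi-\varphi|\le\eta\,\omega,\qquad|\psi'-\varphi'|\le\eta\,\omega.$$

For $\tau\in[0,1]$, consider the program that uses
$$\varphi_\tau=\varphi+\tau(\psi-\varphi)/\eta$$
at position $t$. The value $\tau=0$ gives the current program, and $\tau=\eta$ gives the program after the replacement. In the next two steps, no constant depends on $\tau$ or $\eta$.

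**Tameness.** We have $|\varphi_\tau|,|\varphi_\tau'|\le C\omega$, so $\mathbb E|v_t|^2\le C$. Let $\zeta$ be as in Lemma C.5, and let $F$ be a polynomial. The chain rule and Lemma C.1(a) give
$$\|\nabla_\Theta F(\zeta)\|_2^2\le C\sum_i\omega_i^2\,(\partial_iF(\zeta))^2.$$
Here $\omega_i=\omega(z_j)$ if $\zeta_i$ is the $j$-th coordinate of $v_t$, and $\omega_i=1$ otherwise. For $2\le p\le p_0$, the inequalities of Minkowski and Hölder give
$$\big\|\|\nabla_\Theta F\|_2\big\|_{L^p}^2\le C\sum_i\|\omega_i\|_{L^{2p}}^2\|\partial_iF\|_{L^{2p}}^2\le4C\sum_i\|\partial_iF\|_{L^{2p}}^2.$$
By Lemma A.5, $\zeta$ is $(A,p_0)$-tame for a constant $A$.

**Bounding the change.** By Lemma C.5, every vector $v(\tau)$ satisfies $\|\,|v(\tau)|\,\|_{L^4}\le C$ for all $\tau\in[0,1]$. Also, $v(\tau)$ is a polynomial in $\tau$ whose degree is bounded in terms of the instructions after $t$. Lagrange interpolation at fixed nodes in $[0,1]$ bounds its coefficients in the same norm. Therefore
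$$\big\|\,|v(\eta)-v(0)|\,\big\|_{L^4}\le C'\eta.$$
Choose $\eta\le\beta/(2NC')$.

**Moments.** After all replacements, apply Lemma C.5 with $t$ equal to the number of loads. Then $\zeta$ is a linear function of $\Theta$ of norm $O(1)$. By Lemma A.5 it is tame for every $p_0$, with $A$ independent of $m$. This gives the constants $C_p$. ∎

By Markov's inequality and a union bound, for every constant $\gamma>0$ and all large $m$,
$$\Pr\big[\text{some vector has }\|\tilde v\|_\infty>m^\gamma\big]\le m^{-2}.\tag{4}$$

**Theorem C.7** (Formal version of Theorem 1.1). *Fix $L$, Lipschitz activations $\phi_1,\dots,\phi_L$, $K$ and $\epsilon\in(0,1)$. There are $\delta>0$ and an algorithm with running time $O(m^{2-\delta})$ such that the following holds for all large $m$. For every $K$-regular $\theta$ and every fixed $x$ with $|x|\le K$, the algorithm returns $f(W,x)\pm\epsilon$ with probability at least $1-\epsilon$, over $\theta$ and its own randomness.*

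*Proof.* Apply Theorem C.6 to the forward pass with $\beta=\epsilon^2/(4K)$. By Markov's inequality, $|\langle a,\tilde h^L-h^L\rangle|\le\epsilon/2$ with probability at least $1-\epsilon/2$.

Let $e\ge1$ bound the degree of $\tilde h^L$. Put $\delta=1/(2e)$ and $k=\lceil m^{1-\delta}\rceil$. Draw $\hat h^L$ by Lemma B.3 and return $\langle a,\hat h^L\rangle$.

Outside the event in (4), $\hat h^L$ is an $m^{1/2+O(\gamma)}$-estimator of $\tilde h^L$. For small $\gamma$, the returned value therefore has conditional mean $\langle a,\tilde h^L\rangle$ and conditional variance $o(1)$. Chebyshev's inequality finishes the proof. ∎

The backward pass is not a Lipschitz program, but it is close to one.

**Lemma C.8.** *Let each $\phi_\ell'$ be bounded and Lipschitz, and let $\theta$ be $K$-regular.*

*(a) For each $\beta>0$ there is a Lipschitz program, independent of $m$, $x$ and the law of $\theta$, that computes all $h^\ell$ together with vectors $\bar u^\ell$ satisfying $\|\,|\bar u^\ell-u^\ell|\,\|_{L^4}\le\beta$.*

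*(b) With probability $1-o(1)$, $\|g^\ell(x)\|_\infty\le\log^{O(1)}m$ for all $\ell\in[L]$.*

*Proof.* Fix $T\ge2$ and define
$$\bar g^L=a,\qquad\bar u^\ell=\phi_\ell'(z^\ell)\circ\mathrm{clip}_{M_\ell}(\bar g^\ell),\qquad\bar g^{\ell-1}=W_\ell^\top\bar u^\ell,$$
where $\mathrm{clip}_M$ truncates each entry to $[-M,M]$. By (1), the product of two vectors with entries in $[-M,M]$ can be computed with the $4M$-Lipschitz map $y\mapsto\min(y^2,4M^2)$. So this is a Lipschitz program.

Choose the levels from the top down. Given $M_L,\dots,M_{\ell+1}$, Lemma C.1 provides a scale $\Sigma_\ell\ge\|\phi_\ell'\|_\infty$ for $\bar g^\ell$. Put $M_\ell=T\Sigma_\ell$. By induction, $M_\ell\le T^{O(1)}$.

Each entry is clipped with probability at most $2e^{-T}$. By Cauchy–Schwarz, its clipping error has $L^4$ norm at most $T^{O(1)}e^{-T/8}$. Each layer amplifies errors by at most $K\|\phi_\ell'\|_\infty$. A large constant $T$ gives (a).

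For $T=\log^2m$, with probability $1-o(1)$ nothing is clipped. Then $g^\ell=\bar g^\ell$, which gives (b). ∎

## D Analysis of Algorithm 1

We need a linearization bound of the kind proved by Liu et al. (2020).

**Lemma D.1.** *Suppose that $|x|$, $\|W_\ell\|$, $|b_\ell|$, $\|g^\ell(x)\|_\infty$, $|\phi_\ell(0)|$, $\|\phi_\ell'\|_\infty$ and the Lipschitz constant of $\phi_\ell'$ are at most $B$ for all $\ell\in[L]$. If $\|\Delta\|_F\le1$, then*
$$\big|f(W+\Delta,x)-f(W,x)-\langle\nabla f(x),\Delta\rangle_F\big|\le B^{O(1)}\|\Delta\|_F^2.$$

*Proof.* Let $\dot z^\ell$ and $\dot h^\ell$ be the exact changes of $z^\ell$ and $h^\ell$, so $\dot h^0=0$. Then
$$\dot z^\ell=W_\ell\dot h^{\ell-1}+\Delta_\ell h^{\ell-1}+\Delta_\ell\dot h^{\ell-1},\qquad\dot h^\ell=\phi_\ell'(z^\ell)\circ\dot z^\ell+\chi^\ell,$$
where $|\chi^\ell_j|\le B(\dot z_j^\ell)^2$. By induction, $|\dot z^\ell|,|\dot h^\ell|\le B^{O(1)}\|\Delta\|_F$. Moreover,
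$$\langle g^\ell,\dot h^\ell\rangle=\langle g^{\ell-1},\dot h^{\ell-1}\rangle+\langle u^\ell,\Delta_\ell h^{\ell-1}\rangle+\langle u^\ell,\Delta_\ell\dot h^{\ell-1}\rangle+\langle g^\ell,\chi^\ell\rangle.$$
The last two terms are at most $B^{O(1)}\|\Delta\|_F^2$ in absolute value. Sum over $\ell$. ∎

**Theorem D.2** (Formal version of Theorem 1.2). *Fix $L$ and $\kappa\in(0,1/2]$, and let $n\le m$. Algorithm 1 runs in time $O(nm^{2-\delta}+n^2m+n^3)$. Let $x$ be any fixed input, which may be a training input and is not otherwise given to the algorithm.*

*(a) Fix $K$, $\lambda$, $\epsilon$, and activations with bounded Lipschitz derivatives. There is a $\delta>0$ such that, for all large $m$, all $K$-regular $\theta$ and all fixed inputs with $|x|,|x_i|\le K$,*
$$\Pr\big[|F_\Delta(x)-F_*(x)|>\epsilon\ \text{ and }\ \lambda_{\min}(G/n+\lambda_0I)\ge\lambda\big]\le\epsilon.$$
*The eigenvalue condition always holds if $\lambda_0\ge\lambda$.*

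*(b) Let each $\phi_\ell$ equal a fixed polynomial of degree at most $D$ on $[-B,B]$, where $D\ge2$, and continue along its tangent lines outside. Let $\theta$ be $B$-bounded, with $\|g^\ell\|_\infty\le B$ for $\ell\in[L]$, at $x$ and at every $x_i$. Put $\delta=\kappa/(4(2D)^L)$. Then, with probability $0.99$,*
$$|F_\Delta(x)-F_*(x)|\le B^{O(1)}\lambda^{-2}m^{-\kappa/2},$$
*provided that the right-hand side is at most $1$.*

*(c) Part (a) holds for all Lipschitz activations if we train the output vector $a$ instead of the weight matrices, with kernel $\langle h^L(x),h^L(x')\rangle$.*

*Proof.* **Runtime.** Lemma B.3 draws all estimators in time $O(nkm)$. Each $\hat G_{ij}$ is a sum of $L$ products of two inner products, so it costs $O(m)$. The linear system costs $O(n^3)$.

**The program in case (a).** Combine Lemma C.8(a) and Theorem C.6. This gives a polynomial program whose vectors $\tilde u^\ell,\tilde h^\ell$ are within $\beta$ of $u^\ell,h^\ell$ in the norm $\|\,|\cdot|\,\|_{L^4}$. Let $e\ge1$ bound its degrees.

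Put $B=m^\gamma$ for a small constant $\gamma$. We discard the events in (4) for the $n$ training inputs, and the failure event of Lemma C.8(b) for $x$. Together they have probability $o(1)$.

**The program in case (b).** By (1), the forward and backward passes already form a polynomial program. Its entries are at most $B^{O(1)}$, and $\beta=0$. The vector $\phi_\ell'(z^\ell)$ has degree at most $D^L-1$. So $\deg u^L+2\le2D^L$, and each backward step at most doubles this bound. Hence all degrees are at most $e=(2D)^L$.

In both cases put $\delta=\kappa/(4e)$. Given $\theta$, all sampled vectors are $s$-estimators, with $s=B^{O(1)}m^{\kappa/4}$. We may also assume that $|h^\ell|^2,|u^\ell|^2\le s$ on all inputs, including $h^0$.

**Variance.** Consider two independent random vectors whose covariances are at most $sI$ and whose means satisfy $|\cdot|^2\le s$. Their inner product has mean at most $s$ in absolute value, and variance at most $3s^2/m$. A product of two independent such inner products has variance $O(s^4/m)$.

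Let $c_j=\langle\nabla f(x),\nabla f(x_j)\rangle_F$ and $\hat c_j=\langle\nabla f(x),J_j\rangle_F$. Given $\theta$, every $\hat G_{ij}$ and every $\hat c_j$ therefore has variance $O(s^4/m)$. Also, $\mathbb E[\|J_j\|_F^2\mid\theta]=O(s^2)$.

**Bias.** Let $\bar J_i=\mathbb E[J_i\mid\theta]$. In case (b), $\bar J_i=\nabla f(x_i)$. In case (a), we have $\|uh^\top/m\|_F=|u||h|$ and $|u^\ell|,|h^\ell|=O(1)$. Cauchy–Schwarz then gives
$$\mathbb E\|\bar J_i-\nabla f(x_i)\|_F^2=O(\beta^2),$$
with a constant independent of $\beta\le1$. By Cauchy–Schwarz again, the conditional mean of $\hat G$ differs from $G$ by $O(\beta n)$ in expected spectral norm. The conditional mean of $\hat c$ differs from $c$ by $O(\beta\sqrt n)$ in expected Euclidean norm.

**Putting it together.** Let $\epsilon_0$ be the allowed failure probability, and put $E=(\beta+s^2/\sqrt m)/\epsilon_0$. By Markov's inequality, outside the discarded events and a further event of probability $\epsilon_0$,
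$$\|\hat G-G\|=O(En),\qquad\|\hat c-c\|_2=O(E\sqrt n),\qquad\sum_j\|J_j\|_F^2=O(ns^2/\epsilon_0).$$
If $E/\lambda$ is below a small constant, then $\|(\hat G+n\lambda_0I)^{-1}\|\le2/(n\lambda)$. It follows that
$$\|\hat\alpha\|_2\le\frac2{\lambda\sqrt n},\qquad\|\hat\alpha-\alpha\|_2=O\Big(\frac E{\lambda^2\sqrt n}\Big),\qquad\|\Delta\|_F^2=O\Big(\frac{s^2m^{-2\kappa}}{\epsilon_0\lambda^2}\Big).$$

By Lemma D.1, $F_\Delta(x)=\hat c^\top\hat\alpha\pm B^{O(1)}m^\kappa\|\Delta\|_F^2$, whereas $F_*(x)=c^\top\alpha$. The quantity $\|c\|_2/\sqrt n$ is $O(1)$ in case (a) and $B^{O(1)}$ in case (b). Since $\kappa\le1/2$,
$$|F_\Delta(x)-F_*(x)|\le\frac{O(\beta)+B^{O(1)}m^{-\kappa/2}}{\epsilon_0\lambda^2}.$$
After enlarging the constants, the requirements on $E/\lambda$ and $\|\Delta\|_F$ hold whenever this bound is at most $1$.

For (a), take $\epsilon_0=\epsilon/2$, let $\beta$ be a small multiple of $\epsilon^2\lambda^2$, and then choose $\gamma$ small. For (b), take $\epsilon_0=0.01$.

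For (c), replace $\nabla f(x)$ by $h^L(x)/\sqrt m$ and $J_i$ by $\hat h^L(x_i)/\sqrt m$. Add $m^{-\kappa}\sum_j\hat\alpha_j\hat h^L(x_j)$ to $a$. Only the forward pass is used, and $f$ is linear in $a$. So the same proof applies without Lemmas C.8 and D.1. ∎

## E Lower Bounds

### E.1 The Hard Distribution

Let $R\ge1$, and let $\mu$ be a probability measure on $[-R,R]$ with second moment at most $1$. Let $\nu$ be a signed measure with $|\nu|\le\mu$ that annihilates all polynomials of degree less than $q$, where $q\ge1$.

For $\sigma\in[-1,1]$, define a distribution $P_\sigma$ by drawing the following independently:

- i.i.d. pairs $(a_j,y_j)$, where $a_j$ is uniform on $[-1,1]$ and $y_j$ has conditional law $\mu+\sigma a_j\nu$;
- a uniform $U\in SO(m)$;
- an $m\times m$ standard Gaussian matrix $\Xi$.

Set $x=\mathbf 1$, set all biases to zero, and let
$$W_1=\frac\Xi{\sqrt m}+\frac{U^\top y\,\mathbf 1^\top}m,\qquad W_2=U,\qquad W_3=\dots=W_L=I.$$
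The first layer is linear and the others use $\phi$. Then $z^2=y+U\Xi\mathbf 1/\sqrt m$ is $y$ plus independent standard Gaussian noise.

**Lemma E.1.** *There is an absolute constant $c>0$ such that the following holds for large $m$. Let an adaptive algorithm know $U$ and $a$, and read*
$$T\le\frac{c\,m^{2-1/q}}{R^2\log^4m}$$
*entries of $W_1$. Then its acceptance probabilities under $P_1$ and $P_{-1}$ differ by at most $0.1$.*

*Proof.* With probability $1-o(1)$, all entries of $U$ are at most $\eta/\sqrt m$ in absolute value, where $\eta=O(\sqrt{\log m})$. Fix such a $U$, and put $V_{kj}=\sqrt m\,U_{jk}/\eta\in[-1,1]$. Then
$$\sqrt m\,(W_1)_{ki}=\Xi_{ki}+\frac\eta m\sum_jV_{kj}y_j.$$
We may assume that the algorithm is deterministic and reads exactly $T\ge1$ distinct entries. Let $k(t)$ be the row of the $t$-th entry, and let $\xi_t$ be the corresponding entry of $\Xi$. Given $a$, $y$ and the past, $\xi_t$ is standard Gaussian.

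**A family of martingales.** The likelihood ratio of the first $t$ answers under a shift of $y_j$ by $s$ is
$$\Lambda_j(t,s)=\prod_{\tau\le t}\exp(c_\tau\xi_\tau-c_\tau^2/2),\qquad c_\tau=\frac{s\eta V_{k(\tau)j}}m.$$
For a tuple $\mathbf k=(k_1,\dots,k_r)\in[m]^r$ with $r\ge0$, define the martingale
$$Z_{\mathbf k}(t)=\sum_ja_jV_{k_1j}\cdots V_{k_rj}\int(w-y_j)^r\,\Lambda_j(t,w-y_j)\,\nu(dw).$$
Let $\pi(\sigma)$ be the acceptance probability under $P_\sigma$. Differentiating the product measure one coordinate at a time gives
$$\pi'(\sigma)=\mathbb E_\sigma\big[\mathbf 1_{\rm accept}\,Z_\emptyset(T)\big].$$
Fix $\sigma$, put $p=\log_2m$, and let $A_r$ be the maximum of $\|Z_{\mathbf k}(t)\|_{L^p}$ over $\mathbf k\in[m]^r$ and $t\le T$. Then $|\pi'(\sigma)|\le A_0$. The triangle inequality also gives $A_r\le C_m(2R)^r$, with $C_m$ independent of $r$.

**Initial values.** We have $Z_{\mathbf k}(0)=\sum_ja_jV_{k_1j}\cdots V_{k_rj}Q_r(y_j)$, where
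$$Q_r(y)=\int(w-y)^r\nu(dw).$$
On $[-R,R]$ we have $|Q_r|\le(2R)^r$. The function $Q_r$ vanishes for $r<q$, and otherwise it is a polynomial of degree at most $r-q$. Hence
$$\mathbb E_\sigma[a_jQ_r(y_j)]=\frac\sigma3\int Q_r\,d\nu$$
vanishes for $r<2q$. The summands are independent, so Fact A.3 gives
$$\|Z_{\mathbf k}(0)\|_{L^p}\le I_r:=(2R)^r\big(2\sqrt{pm}\,\mathbf 1[r\ge q]+m\,\mathbf 1[r\ge2q]\big).$$

**Increments.** Write $(\mathbf k,k^i)$ for $\mathbf k$ followed by $i$ copies of $k$. By Fact A.4,
$$Z_{\mathbf k}(t)-Z_{\mathbf k}(t-1)=\sum_{i\ge1}\Big(\frac\eta m\Big)^i\frac{\mathrm{He}_i(\xi_t)}{i!}\,Z_{(\mathbf k,k(t)^i)}(t-1).$$
The adaptively chosen row $k(t)$ takes at most $m$ values. So the last factor has $L^p$ norm at most $m^{1/p}A_{r+i}=2A_{r+i}$. This factor is independent of $\xi_t$. Facts A.3 and A.4 now give
$$A_r\le I_r+2\sqrt{pT}\sum_{i\ge1}\Big(\frac{\eta\sqrt p}m\Big)^iA_{r+i}.\tag{5}$$

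**Solving the recursion.** Let $\vartheta=8\eta p\sqrt T/m$. The bound on $T$ gives
$$(2R\vartheta)^2\le\frac{O(c)\,m^{-1/q}}p\le1.$$
So $\Psi=\sup_r\vartheta^rA_r$ is finite. Multiply (5) by $\vartheta^r$ to get
$$\vartheta^rA_r\le\vartheta^rI_r+2\sqrt{pT}\sum_{i\ge1}(8\sqrt{pT})^{-i}\,\Psi\le\vartheta^rI_r+\Psi/2.$$
Therefore
$$A_0\le\Psi\le2\sup_r\vartheta^rI_r\le4\sqrt{pm}\,(2R\vartheta)^q+2m\,(2R\vartheta)^{2q}=O(\sqrt c).$$
Integrate over $\sigma\in[-1,1]$ and take $c$ small. ∎

### E.2 Putting It All Together

**Theorem E.2** (Lower bounds in Theorem 1.3). *Let the first layer be linear and let the other layers use $\phi$. Consider algorithms that estimate $f(W,x)$ to error $\epsilon$ with probability $2/3$. In (a) and (b), the algorithm must succeed on all networks that have $\|W_\ell\|\le5$ and are $B$-bounded at $x$, for a suitable $B=\mathrm{polylog}(m)$.*

*(a) Let $\phi$ be a polynomial of degree $D\ge2$, and let $L\ge2$. For some constant $\epsilon>0$, the algorithm needs $\Omega(m^{2-1/D^{L-1}}/\log^4m)$ reads.*

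*(b) Let $\phi$ be continuous, of polynomial growth and not a polynomial, and let $L=2$. For some constant $\epsilon>0$, the algorithm needs $m^2/\mathrm{polylog}(m)$ reads.*

*(c) Let $\phi$ be Lipschitz and not affine, and let $L=2$. There is an absolute constant $K$ with the following property. For every $\delta>0$ there is an $\epsilon>0$ such that an algorithm that succeeds for all $K$-regular laws needs $\Omega(m^{2-\delta})$ reads.*

*Proof.* In all three cases we will have $R\le\mathrm{polylog}(m)$. With probability $1-o(1)$, $\|\Xi\|\le3\sqrt m$ and $|y|\le2$, so $\|W_1\|\le5$. Given $y$, the vector $U^\top y$ is uniform on a sphere. Hence, with probability $1-o(1)$,
$$\|z^1\|_\infty=O(\sqrt{\log m}),\qquad\|z^2\|_\infty\le R+O(\sqrt{\log m}),$$
and the network is $\mathrm{polylog}(m)$-bounded.

Let $\Phi$ be the $(L-1)$-fold composition of $\phi$. Let $\bar\Phi(y)=\mathbb E\,\Phi(y+\xi)$ for a standard Gaussian $\xi$. Under $P_\sigma$, the output $f=\frac1m\sum_ja_j\Phi(z_j^2)$ is an average of i.i.d. terms. Its variance is $o(1)$ and its mean is $\sigma\Gamma/3$, where
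$$\Gamma=\int\bar\Phi\,d\nu.$$
If $|\Gamma|$ is at least a positive constant, an estimate with error at most $|\Gamma|/6$ distinguishes $P_1$ from $P_{-1}$ with advantage $1/3-o(1)$. Lemma E.1 then applies. It remains to choose $\mu$ and $\nu$.

**Part (a).** Take $R=1$ and $q=D^{L-1}$. Let $\mu$ be uniform on $[-1,1]$, and let $\nu=\frac12\mathsf P_q\,\mu$, where $\mathsf P_q$ is the Legendre polynomial of degree $q$. Recall that $|\mathsf P_q|\le1$ on $[-1,1]$. Since $\bar\Phi$ has degree exactly $q$, we have $\Gamma\ne0$.

For the other two parts, $\Phi=\phi$, and $\bar\Phi$ is real analytic. It is not a polynomial. Otherwise, we could subtract a polynomial from $\phi$ and obtain a function $\varphi$ with $\int\varphi(t)e^{-t^2/2}e^{ty}\,dt=0$ for all $y$. This forces $\varphi=0$, so $\phi$ would be a polynomial.

**Part (b).** Choose an integer $d\ge2$ with $|\bar\Phi(y)|\le C(1+|y|)^d$. Since $\bar\Phi$ is not a polynomial, there is a finite difference $\mathfrak D$ of order $d+1$, on fixed nodes, with $\mathfrak D\bar\Phi\ne0$. Put $q=\lceil\log_2m\rceil$ and $R=C_1q^{2d+2}$.

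Suppose that a polynomial $\psi$ of degree less than $q$ satisfies
$$|\psi(y)-\bar\Phi(y)|\le c_1(1+|y|)^d\quad\text{on }[-R,R],$$
where $c_1\le1$. Then $|\psi|=O(R^d)$ on this interval. Applying Markov's inequality for polynomials $d+1$ times gives
$$|\psi^{(d+1)}|\le(q^2/R)^{d+1}\,O(R^d)=O(1/C_1).$$
Hence $|\mathfrak D\bar\Phi|=O(c_1+1/C_1)$. This is false if $c_1$ is a small constant and $C_1$ is a large one.

So no such $\psi$ exists. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-R,R]$ that annihilates all polynomials of degree less than $q$ and satisfies
$$\int(1+|y|)^d\,d|\nu|\le1,\qquad\Gamma\ge c_1.$$
Let $\mu$ be $|\nu|$ plus an atom at $0$ that makes the total mass one. Its second moment is at most $1$. Since $m^{1/q}\le2$, Lemma E.1 gives the bound $m^2/\mathrm{polylog}(m)$.

**Part (c).** Use the Legendre measures from part (a). An analytic function that is not a polynomial has infinitely many nonzero Legendre coefficients. So $\Gamma\ne0$ for some $q>1/\delta$.

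Condition $\Xi$ on $\|\Xi\|\le3\sqrt m$, which changes $P_\sigma$ by $o(1)$ in total variation. We check that the resulting law is regular with an absolute constant.

- Property (R1) holds because $|y|,|a|\le1$.
- For (R2), relabeling the first layer by an even permutation matrix $\Pi$ corresponds to $(\Xi,U)\mapsto(\Pi\Xi,U\Pi^\top)$. Relabeling the second corresponds to $(U,y,a)\mapsto(\Pi U,\Pi y,\Pi a)$. Both maps preserve the law.
- For (R3), the triple $(\Xi,\sqrt m\,U,(a,y))$ has an absolute Poincaré constant by Fact A.1. The vector $\Theta$ is a smooth function of this triple. Its Jacobian is bounded on the support, because
$$\big\|d(U^\top y\,\mathbf 1^\top/\sqrt m)\big\|_F\le\|d(\sqrt m\,U)\|_F\,|y|+\|dy\|_2.$$

Lemma E.1 now gives $\Omega(m^{2-1/q}/\log^4m)=\Omega(m^{2-\delta})$ reads. ∎

**Remark E.3.** For ReLU, GELU, SiLU and softplus we have $\phi(t)-\phi(-t)=t$. For these activations, the linear first layer in part (b) can therefore be replaced by a $\phi$-layer, at the cost of doubling the width and changing the norm bounds by a constant factor.
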